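# Classification-based Policy Iteration with Sample Complexity Linear in Concentrability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many simulator calls classification-based policy iteration needs in a discounted Markov decision process. Let $T$ be the effective horizon, $h$ the dimension of the policy space, $A$ the number of actions, and $C$ a concentrability coefficient. For two actions, the bound of Lazaric, Ghavamzadeh and Munos reaches estimation error $\epsilon$ with $\tilde O(C^2hT^8/\epsilon^2)$ calls. We spread the rollouts over several scales and obtain $\tilde O(ChAT^8/\epsilon^2)$, under the same assumptions and with the same classifier. When the policy space is closed under greedy improvement of non-stationary policies, a second algorithm improves the known factor $C^2T^6$ to $T^6+CT^{11/2}$, where $C$ concerns only the optimal policy. For this second setting and $A\ge4$, we prove a lower bound of $\tilde\Omega(hA(T^6+CT^5)/\epsilon^2)$. The second algorithm is therefore minimax optimal up to logarithms when $C\le\sqrt T$. The linear dependence on $C$ is necessary in both settings.

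**Keywords:** reinforcement learning, classification-based policy iteration, rollout allocation, sample complexity, lower bounds.

## 1. Introduction

Policy iteration alternates between evaluating a policy and replacing it with a greedy one. In a large state space, the second step can be treated as classification (Lagoudakis and Parr, 2003; Fern et al., 2004). States are drawn from a distribution $\rho$, their action-values are estimated by rollouts, and a classifier picks the next policy from a space $\Pi$. The main cost is the number of simulator calls.

Lazaric et al. (2016) analyzed such a method, *direct policy iteration* (DPI). Write $T=1/(1-\gamma)$, where $\gamma$ is the discount factor. For two actions and VC-dimension $h$, their Theorem 7 gives a performance loss of $C_{\mu,\rho}T^2d+\epsilon$ after $\tilde O(C_{\mu,\rho}^2hT^8/\epsilon^2)$ calls. Here $d$ is the inherent greedy error of $\Pi$, and $C_{\mu,\rho}$ compares $\rho$ with the states reachable from a test distribution $\mu$. Their bound favors one rollout per state-action pair, and they leave the best allocation of rollouts open.

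Other algorithms improve the propagation of errors. Scherrer (2014) showed that PSDP$_\infty$, a discounted version of policy search by dynamic programming (Bagnell et al., 2003), amplifies errors by only $C^{(1)}_{\pi^*}T$, where the coefficient involves the optimal policy alone. It returns a non-stationary policy and must be greedy with respect to sequences of policies, so $d$ is replaced by a larger error $d_{\rm seq}$. With the classifier of DPI, its cost is still quadratic in the coefficient. Conservative policy iteration (Kakade and Langford, 2002) needs only restarts from $\rho$. The bounds for its variance-reduced form (Agarwal et al., 2023) are cubic or quadratic in the relevant coefficients. With restarts alone, closure of $\Pi$ cannot be dropped (Krishnamurthy et al., 2025; Li, 2026). Dimitrakakis and Lagoudakis (2008) allocate rollouts by bandit rules, and Farahmand et al. (2014) obtain faster rates under an action-gap condition. We make no gap or smoothness assumption.

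This paper has three results.

**1)** *Multiscale DPI* changes only the training set of DPI and makes its cost linear in concentrability.

**2)** *Pooled DPI* keeps one set of states for the whole run and learns which of them are hard. The search for these states is then shared among the iterations.

**3)** Two lower bounds show that, in both settings, the dependence on concentrability, $h$, $A$ and $\epsilon$ is optimal up to logarithms. The $T^6$ term of Pooled DPI is optimal as well.

The table omits logarithms. The coefficients $C_\Pi\le C_{\mu,\rho}$ and $C_*\le C^{(1)}_{\pi^*}$ are defined in Section 4.3, and $\xi>0$ is an arbitrarily small constant. The rows for earlier work have $A=2$.

| Method | Approximation term | Calls, divided by $hA/\epsilon^2$ |
|---|---|---|
| DPI | $C_{\mu,\rho}T^2d$ | $C_{\mu,\rho}^2T^8$ |
| **Multiscale DPI** (Theorem 7) | $(1+\xi)^4C_\Pi T^2d$ | $C_\Pi T^8$ |
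| PSDP$_\infty$ | $C^{(1)}_{\pi^*}Td_{\rm seq}$ | $(C^{(1)}_{\pi^*})^2T^6$ |
| **Pooled DPI** (Theorem 8), for $\epsilon\ge C_*Td_{\rm seq}$ | $64C_*Td_{\rm seq}$ | $T^6+C_*T^{11/2}$ |
| **Lower bounds** (Theorem 9) | $0$ | $C_\Pi T^5$ and $T^6+C_*T^5$ |

Several ingredients come from other work. Trading the number of states against the samples per state is standard in nested simulation (Giles and Haji-Ali, 2019). Its closest use is by Xi and Xie (2026), who obtain a cost linear in concentrability when a class of *value functions* contains $Q^*$. They test Bellman residuals, which a policy space does not provide. Our doubling of weights follows Clarkson (1995), and the resulting additive cost resembles that of multi-distribution learning (Haghtalab et al., 2022). We justify the reuse of states through differential privacy, following Dwork et al. (2015).

Section 2 fixes notation and Section 3 gives the algorithms. Sections 4 and 5 contain the upper and lower bounds, and Section 6 lists the remaining gaps.

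## 2. Preliminaries

Consider a Markov decision process (MDP) with state space $\mathcal X$, a set $\mathcal A$ of $A$ actions, transition kernel $p$, and discount factor $\gamma$. After an affine rescaling, the rewards $r(x,a)$ lie in $[0,1]$, so all values lie in $[0,T]$. A *call* at $(x,a)$ returns the reward and an independent next state. We write $P^\pi$ for the kernel of a policy $\pi$, and $P^*$, $V^*$, $Q^*$ for the kernel and values of a fixed optimal policy $\pi^*$. The integral of $f$ against a distribution $\nu$ is $\nu f$. The usual measurability conditions are assumed.

The policy space $\Pi$ consists of deterministic policies and has Natarajan dimension at most $h\ge1$. For two actions this is the VC-dimension. By Natarajan's lemma, $\Pi$ has at most $(nA^2)^h$ restrictions to any $n$ states (Shalev-Shwartz and Ben-David, 2014, Lemma 29.4).

A sequence $\sigma\in\Pi^{\mathbb N}$ acts with its successive elements and has value $V^\sigma$. A stationary policy is a constant sequence, and $\pi\sigma$ denotes $\sigma$ with $\pi$ placed in front. Define
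$$Q^\sigma(x,a)=r(x,a)+\gamma\int V^\sigma(y)\,p(dy|x,a),\qquad \ell_\sigma(x,a)=\max_{a'}Q^\sigma(x,a')-Q^\sigma(x,a).$$
The loss of $\pi$ is $\ell_\sigma(x;\pi)=\ell_\sigma(x,\pi(x))$, and its expected error is $\mathcal L_\sigma(\pi)=\rho\,\ell_\sigma(\cdot;\pi)$. The inherent greedy error of Lazaric et al. (2016) and its version for sequences are
$$d=\sup_{\pi'\in\Pi}\inf_{\pi\in\Pi}\mathcal L_{\pi'}(\pi),\qquad d_{\rm seq}=\sup_{\sigma\in\Pi^{\mathbb N}}\inf_{\pi\in\Pi}\mathcal L_\sigma(\pi)\ge d.$$
The notation $\tilde O$ hides factors polylogarithmic in the parameters, including the inverse failure probability.

## 3. The Algorithms

A large loss can be seen with few rollouts, but it matters even when it is rare. A small loss takes many rollouts to see, but it matters only when it is frequent. Both algorithms therefore use a separate set of states for each size of loss.

Fix $C\ge1$, $\eta\in(0,T)$ and $\xi\in(0,1]$. Let $\Delta_j=(1+\xi)^j\eta$, and let $J$ be the least integer with $\Delta_J\ge T$. The *levels* are $j=0,\dots,J-1$. Given an integer $N$ and $\beta\in(0,1)$, put
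$$N_j=\Big\lceil \frac{N\Delta_j}{\eta}\Big\rceil,\qquad M_j=\Big\lceil\frac{32T^2}{\xi^2\Delta_j^2}\log\frac{2A}{\beta}\Big\rceil,\qquad H=\Big\lceil T\log\frac{8T}{\xi\eta}\Big\rceil .$$
Note that $M_j\le\bar M(\eta/\Delta_j)^2$, where $\bar M=64T^2(\xi\eta)^{-2}\log(2A/\beta)$.

**Definition 1** *A level-$j$ probe of $x$ under $\sigma$ estimates $Q^\sigma(x,a)$, for each action $a$, by the mean $\widehat Q(a)$ of $M_j$ independent rollouts of length $H$. It returns the flagged actions*
$$F=\big\{a:\ \max_{a'}\widehat Q(a')-\widehat Q(a)>(1+\xi/2)\Delta_j\big\}.$$

The first algorithm is shown in Figure 1. Like DPI, it solves one cost-sensitive classification problem over $\Pi$ per iteration.

> **Input:** $\Pi,\rho,C,\eta,\xi$, number of iterations $K$, failure probability $\delta$.
>
> **Initialize:** Choose any $\pi_0\in\Pi$. Let $N$ be the least positive integer with $N\ge24CJ\Lambda$, where $\Lambda=h\log(2N_JA^2)+\log(16JK/\delta)$. Let $\beta=\delta/(2K\sum_{j<J}N_j)$.
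>
> **For** $k=1,\dots,K$:
> 1. At each level $j$, draw $N_j$ fresh states $x_{ji}\sim\rho$. Probe them under $\pi_{k-1}$ to get sets $F_{ji}$.
> 2. Let $\pi_k$ minimize $\widehat R(\pi)=\sum_{j<J}\frac{\xi\Delta_j}{N_j}\sum_i\mathbb I\{\pi(x_{ji})\in F_{ji}\}$ over $\Pi$.
>
> **Return** $\pi_K$.

*Figure 1: Multiscale DPI.*

The second algorithm, in Figure 2, uses a finite subset of $\Pi$. Let $\zeta=\eta/(CT)$, and let $\Pi_0\subseteq\Pi$ be a maximal set whose members pairwise disagree with $\rho$-probability greater than $\zeta$. Any $S\ge2$ such policies are all distinguished, with positive probability, by $n=\lceil2\zeta^{-1}\log S\rceil$ draws from $\rho$. Hence $S\le(nA^2)^h$, and $h_0:=1+\log_2|\Pi_0|=\tilde O(h)$. By maximality,
$$\min_{\pi\in\Pi_0}\mathcal L_\sigma(\pi)\le d_{\rm seq}+\eta/C\qquad\text{for all }\sigma.\tag{1}$$

> **Input:** $\Pi,\rho,C,\eta$, an even number $K$. Set $\xi=1$.
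>
> **Parameters:** $\lambda=1/(8\sqrt{KL})$, $N=\lceil Ch_0/\lambda\rceil$, $\beta=e^{-L}$ and $q_j=\min\{1,2^{j+2}L/K\}$, where $L$ is the least positive integer with $e^L\ge2^JNK$.
>
> **Initialize:** Choose any $\sigma_0\in\Pi$. Draw a pool of independent states from $\rho$, with $N_j=2^jN$ states at level $j$. A state $x_i$ at level $j$ starts with weight $\omega_i=q_j$.
>
> **For** $k=1,\dots,K$:
> 1. *Select* each $i$ independently with probability $\lambda\omega_i$. Probe each selected state, at its level and under $\sigma_{k-1}$, to get $F_{ik}$.
> 2. Draw $\pi_k\in\Pi_0$ with probability proportional to $2^{-\widehat E(\pi)}$, where $\widehat E(\pi)$ counts the selected $i$ with $\pi(x_i)\in F_{ik}$.
> 3. *Audit* each $i$ at level $j$ independently with probability $q_j$. To do so, obtain $F_{ik}$ if step 1 has not, and set $\omega_i\leftarrow\min\{1,2\omega_i\}$ if $\pi_k(x_i)\in F_{ik}$.
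> 4. Set $\sigma_k=\pi_k\sigma_{k-1}$.
>
> **Return** $\widehat\sigma=\sigma_k$, with $k$ uniform on $\{K/2+1,\dots,K\}$.

*Figure 2: Pooled DPI.*

Steps 1 and 2 apply the exponential mechanism (McSherry and Talwar, 2007) to a subsample (Kasiviswanathan et al., 2011). This randomization deals with the fact that $Q^{\sigma_{k-1}}$ depends on the pool, so that VC bounds no longer apply.

## 4. Finite-sample Analysis

We first bound the error of each iteration of Multiscale DPI, then the average error of Pooled DPI, and finally propagate both. Throughout, $\ell_k$ denotes $\ell_{\pi_{k-1}}(\cdot;\pi_k)$ for the first algorithm and $\ell_{\sigma_{k-1}}(\cdot;\pi_k)$ for the second. The lemmas are proved in Appendix A.

### 4.1 Error Bound at Each Iteration

**Lemma 2** *For any $x$ and $\sigma$, a level-$j$ probe is correct with probability at least $1-\beta$, in the sense that*
$$\{a:\ell_\sigma(x,a)>\Delta_{j+1}\}\subseteq F\subseteq\{a:\ell_\sigma(x,a)>\Delta_j\}.$$

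Since $\xi\Delta_j=\Delta_{j+1}-\Delta_j$ and $\Delta_1\le2\eta$, telescoping gives, for all $y\in[0,T]$,
$$\sum_{j<J}\xi\Delta_j\mathbb I\{y>\Delta_j\}\le(1+\xi)y,\qquad (y-2\eta)_+\le(1+\xi)\sum_{j<J}\xi\Delta_j\mathbb I\{y>\Delta_{j+1}\}.\tag{2}$$

**Theorem 3** *Multiscale DPI uses $\tilde O(\xi^{-4}ChAT^2/\eta^2)$ rollouts per iteration. With probability at least $1-\delta$, for all $k\le K$,*
$$\rho(\ell_k-2\eta)_+\le(1+\xi)^4\inf_{\pi\in\Pi}\mathcal L_{\pi_{k-1}}(\pi)+\eta/C .$$

**Remark (source of the saving).** The analysis of DPI estimates the mean loss to accuracy $\eta/C$, which costs a factor $C^2$. A loss below $2\eta$ is harmless under every distribution, so that accuracy is needed only for the excess over $2\eta$. Probes remove the noise from this excess, which can then be learned at a fast rate.

**Proof** We use the relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1). Consider a class of events with at most $S$ traces on any $2n$ points, and let $P_n$ be the empirical law of $n$ independent draws from $P$. If $\Lambda\ge\log(4S/\delta')$, then each of
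$$P-P_n\le2\sqrt{P\Lambda/n},\qquad P_n-P\le2\sqrt{P_n\Lambda/n}$$
holds for all events in the class with probability at least $1-\delta'$. Since $2\sqrt{ab}\le\frac{\xi}{1+\xi}a+\frac{1+\xi}{\xi}b$, they imply
$$P\le(1+\xi)P_n+\frac{4\Lambda}{\xi n},\qquad P_n\le(1+\xi)P+\frac{4\Lambda}{\xi n}.\tag{3}$$

Condition on $\pi_{k-1}$ and write $\ell=\ell_{\pi_{k-1}}$. At each level, with $\delta'=\delta/(4JK)$, apply the first inequality of (3) to the events $\{\ell(\cdot;\pi)>\Delta_{j+1}\}$ and the second to the events $\{\ell(\cdot;\pi)>\Delta_j\}$. Natarajan's lemma bounds their traces. With probability at least $1-\delta/K$, these inequalities all hold and every probe of the iteration is correct.

Let $\alpha=4J\Lambda\eta/N$, which is at most $\eta/(6C)$. Then, for any $\pi\in\Pi$,
$$\begin{aligned}
\sum_j\xi\Delta_j\,\rho\{\ell_k>\Delta_{j+1}\}
&\overset{(a)}\le(1+\xi)\widehat R(\pi_k)+\alpha\ \overset{(b)}\le\ (1+\xi)\widehat R(\pi)+\alpha\\
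&\overset{(c)}\le(1+\xi)^2\sum_j\xi\Delta_j\,\rho\{\ell(\cdot;\pi)>\Delta_j\}+3\alpha\\
&\overset{(d)}\le(1+\xi)^3\mathcal L_{\pi_{k-1}}(\pi)+3\alpha .
\end{aligned}$$

**(a), (c)** These use (3), the correctness of the probes, and $\Delta_j/N_j\le\eta/N$.

**(b)** The policy $\pi_k$ minimizes $\widehat R$.

**(d)** This is the first inequality of (2).

The second inequality of (2) and a union bound over $k$ give the error bound. The number of rollouts is $A\sum_jN_jM_j\le4AN\bar M/\xi$, and $N=\tilde O(Ch/\xi)$. ∎

### 4.2 Error Bound Averaged over the Iterations

For Pooled DPI, let $Z=(\pi_1,\dots,\pi_K)$, and let $x\sim\rho$ be independent of the run. The next lemma lets us pass between $x$ and a state of the pool.

**Lemma 4** *For each pool state $x_i$ and each function $\psi$ with values in $[0,1]$,*
$$\mathbb E\psi(x,Z)\le2\,\mathbb E\psi(x_i,Z)+\beta,\qquad \mathbb E\psi(x_i,Z)\le2\,\mathbb E\psi(x,Z)+\beta .$$

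**Theorem 5** *Let $\bar\ell=\frac1K\sum_k\ell_k$. Pooled DPI satisfies*
$$\mathbb E\sup_{\nu\le C\rho}\nu\bar\ell\le32Cd_{\rm seq}+(2J+48)\eta,$$
*where $\nu$ ranges over probability distributions. Its expected total number of rollouts is*
$$\tilde O\Big(\frac{hAT^2}{\eta^2}\Big[C\sqrt K+K\Big(1+\frac{Cd_{\rm seq}}{\eta}\Big)\Big]\Big).$$

**Proof** For the analysis, generate $F_{ik}$ for all $i$ and $k$, whether or not the algorithm reads it. Let $\omega_{ik}$ be the weight at the start of iteration $k$, and put
$$e_{ik}(\pi)=\mathbb I\{\pi(x_i)\in F_{ik}\},\qquad E_i=\frac1K\sum_k\mathbb E[\omega_{ik}e_{ik}(\pi_k)],\qquad E=\sum_iE_i .$$
The parameters satisfy $\beta\sum_jN_j\le1$, $2K\le e^L$, and $N/C\ge h_0/\lambda\ge8$.

**(a) Weighted error on the pool.** Condition on everything before the selections of iteration $k$, including all the sets $F_{ik}$. Selecting $i$ multiplies each number $2^{-\widehat E(\pi)}$ by $1$ or $1/2$. It therefore changes the probability of each policy by a factor in $[1/2,2]$. In particular, the law of $\pi_k$ is at most twice its law given that $i$ is selected. Summing over $i$ gives
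$$\lambda\sum_i\omega_{ik}\,\mathbb Ee_{ik}(\pi_k)\le2\,\mathbb E\widehat E(\pi_k).$$
Given the selections, the mean of $\widehat E(\pi_k)$ equals the entropy of $\pi_k$ in bits minus $\log_2\sum_\pi2^{-\widehat E(\pi)}$. This is at most $h_0+\min_\pi\widehat E(\pi)$. Let $\pi_k^+$ minimize $\mathcal L_{\sigma_{k-1}}$ over $\Pi_0$. Since $\omega_{ik}\le1$, removing the conditioning yields
$$E\le\frac{2h_0}{\lambda}+\frac2K\sum_{k,i}\mathbb Ee_{ik}(\pi_k^+).$$

Define $\psi_j(x,Z)=\frac1K\sum_k\mathbb I\{\ell_{\sigma_{k-1}}(x;\pi_k^+)>\Delta_j\}$. For $i$ at level $j$, Lemmas 2 and 4 give
$$\frac1K\sum_k\mathbb Ee_{ik}(\pi_k^+)\le2\beta+2\,\mathbb E\psi_j(x,Z).$$
By (1) and (2), $\sum_jN_j\mathbb E\psi_j(x,Z)\le2(N/\eta)(d_{\rm seq}+\eta/C)$. Consequently,
$$E\le\frac{2h_0}\lambda+4+\frac{8N}{\eta}\Big(d_{\rm seq}+\frac\eta C\Big)\le\frac NC\Big(11+\frac{8Cd_{\rm seq}}\eta\Big).\tag{4}$$

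**(b) Errors made before a weight reaches one.** For $i$ at level $j$, let $X_i$ count the iterations with $e_{ik}(\pi_k)=1$ and $\omega_{ik}<1$. If $q_j=1$, then $X_i=0$. Otherwise, let $Y_i$ count those iterations among them in which $i$ is audited. Each such audit doubles the weight or brings it to one, so $2^{Y_i}\le2/q_j\le2K$.

The audit coins are fresh, and $e^{q_j/2}(1-q_j/2)\le1$. Hence the running value of $e^{q_jX_i/2}2^{-Y_i}$ is a supermartingale, and $\mathbb Ee^{q_jX_i/2}\le2K$. Markov's inequality gives
$$\mathbb P(X_i>2^{-j}K)\le2Ke^{-2L}\le\beta .$$

**(c) Error outside the pool.** Let $f_j(x,Z)=\frac1K\sum_k\mathbb I\{\ell_k(x)>\Delta_{j+1}\}$, and let $i$ be at level $j$. An iteration with $\ell_k(x_i)>\Delta_{j+1}$ has an incorrect probe, is counted in $X_i$, or has $\omega_{ik}e_{ik}(\pi_k)=1$. Therefore
$$\mathbb E\big(f_j(x_i,Z)-2^{-j}\big)_+\le2\beta+E_i .$$
Apply Lemma 4, sum over the pool, multiply by $C\eta/N$, and use (4):
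$$C\sum_j\Delta_j\,\mathbb E\big(f_j(x,Z)-2^{-j}\big)_+\le\frac{C\eta}N(5+2E)\le23\eta+16Cd_{\rm seq}.$$
By (2), we have pointwise
$$\bar\ell\le2\eta+2J\eta+2\sum_j\Delta_j(f_j-2^{-j})_+ .$$
Integrating against $\nu\le C\rho$ proves the error bound.

**(d) Cost.** We count rollouts per action, using $q_jM_j\le4L\bar M2^{-j}/K$. The audits have expected cost at most $K\sum_jq_jN_jM_j\le4JLN\bar M$.

In iteration $k$, the expected increase of a level-$j$ weight is at most $q_j\mathbb E[\omega_{ik}e_{ik}(\pi_k)]$. Thus $\mathbb E\omega_{ik}\le q_j(1+KE_i)$, and the selections have expected cost at most
$$4JLN\bar M+4L\bar MK\lambda E.$$
The claim follows from (4), $\lambda N/C\le2h_0$, and $N=\tilde O(Ch\sqrt K)$. ∎

### 4.3 Error Propagation

**Definition 6** *For a test distribution $\mu$, let $c(s,t)$ be the least constant with $\mu(P^*)^s(P^\pi)^t\le c(s,t)\rho$ for all $\pi\in\Pi$, and set*
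$$C_\Pi=T^{-2}\sum_{s,t\ge0}\gamma^{s+t}c(s,t).$$
*Let $C_*$ be the least constant with $\nu^*\le C_*\rho$, where $\nu^*=T^{-1}\sum_{t\ge0}\gamma^t\mu(P^*)^t$.*

The coefficient $C_{\mu,\rho}$ of Lazaric et al. (2016, Assumption 1) has the same definition as $C_\Pi$, with $\pi$ ranging over all deterministic stationary policies. Hence $C_\Pi\le C_{\mu,\rho}$. The coefficient $C_*$ is the best one in the hierarchy of Scherrer (2014). We can now state the main results, for $\epsilon\in(0,T)$.

**Theorem 7** *Run Multiscale DPI with $\eta=\epsilon/(6T^2)$ and $K=\lceil T\log(2T/\epsilon)\rceil$. It makes $\tilde O(\xi^{-4}ChAT^8/\epsilon^2)$ calls. With probability at least $1-\delta$, simultaneously for all $\mu$ with $C_\Pi\le C$,*
$$\|V^*-V^{\pi_K}\|_{1,\mu}\le(1+\xi)^4C_\Pi T^2d+\epsilon .$$

**Theorem 8** *Run Pooled DPI with $K=2\lceil T\log(2T/\epsilon)\rceil$ and $\eta=2^{-J}T$, where $J$ is the least positive integer with $4T^2(2J+48)2^{-J}\le\epsilon$. For every $\mu$ with $C_*\le C$,*
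$$\mathbb E\|V^*-V^{\widehat\sigma}\|_{1,\mu}\le64\,CTd_{\rm seq}+\epsilon .$$
*The expected number of calls is*
$$\tilde O\Big(\frac{hA}{\epsilon^2}\Big[CT^{11/2}+T^6\Big(1+\frac{CTd_{\rm seq}}\epsilon\Big)\Big]\Big).$$

**Remark (sample complexity).** Theorem 7 keeps the assumptions of DPI, its stationary output, and essentially its approximation term, while dividing the number of calls by $C$. In Theorem 8, the last parenthesis is at most $2$ when $\epsilon\ge CTd_{\rm seq}$. A smaller $\epsilon$ would improve the loss bound by only a constant factor.

**Remark (bounded transition densities).** Suppose that $p(\cdot|x,a)\le C\rho$ for all $(x,a)$, as in Assumption 2 of Lazaric et al. (2016). Taking $\mu=p(\cdot|x,a)$ in Theorem 7 gives $\|Q^*-Q^{\pi_K}\|_\infty\le(1+\xi)^4CT^2d+\epsilon$. We state this for action-values because the data need not constrain the action at a state of $\rho$-mass zero.

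**Proof [Theorem 7]** We use the pointwise inequality of Lazaric et al. (2016, Equation 8), whose derivation holds for any number of actions. In our notation it gives
$$V^*-V^{\pi_K}\le\gamma^KT+\sum_{s=0}^{K-1}\sum_{t\ge0}\gamma^{s+t}(P^*)^s(P^{\pi_{K-s}})^t\ell_{K-s}.$$
Substitute $\ell_k\le2\eta+(\ell_k-2\eta)_+$ and integrate against $\mu$. Only the second term needs a change of measure. On the event of Theorem 3,
$$\|V^*-V^{\pi_K}\|_{1,\mu}\le\frac\epsilon2+2T^2\eta+T^2C_\Pi\Big[(1+\xi)^4d+\frac\eta C\Big],$$
which proves the bound. The number of calls is $KH$ times the rollout count of Theorem 3. ∎

**Proof [Theorem 8]** Since $V^{\sigma_k}(x)\ge Q^{\sigma_{k-1}}(x,\pi^*(x))-\ell_k(x)$, we have the recursion used by Scherrer (2014),
$$V^*-V^{\sigma_k}\le\gamma P^*(V^*-V^{\sigma_{k-1}})+\ell_k .$$
Hence $V^*-V^{\sigma_k}\le\gamma^kT+\sum_{t<k}(\gamma P^*)^t\ell_{k-t}$. We average over the iterates, as in regret analyses of MDPs (Even-Dar et al., 2009). Because the losses are nonnegative,
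$$\frac2K\sum_{k>K/2}\mu(V^*-V^{\sigma_k})\le\gamma^{K/2}T+2T\nu^*\bar\ell .$$
Now apply Theorem 5, and multiply its rollout count by $H$. ∎

## 5. Lower Bounds

In this section a *learner* knows $\Pi$ and $\rho$ and may call the simulator anywhere. It may also draw from $\mu$, at the price of one call. It returns any policy, possibly randomized or history-dependent, which is then executed without the simulator. An *instance* is an MDP with $A$ actions and horizon $T$, together with $(\Pi,\rho,\mu,\pi^*)$, such that $\Pi$ has Natarajan dimension at most $h$ and $d_{\rm seq}=0$. In particular, $d=0$.

**Theorem 9** *There is an absolute constant $c_1>0$ with the following property. Let $C\ge16$ and $w=\lceil\log_2(CT^2)\rceil$, and suppose $T\ge8w$, $h\ge w$ and $0<\epsilon\le2^{-17}T$. Call a learner successful on a class of instances if, on each of them, its expected loss under $\mu$ is at most $\epsilon$ and its expected number of calls is at most $n$.*

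*(i) If $A\ge2$, success on all instances with $C_\Pi\le C$, $C_*\le C$ and $C_{\mu,\rho}\le CT$ requires*
$$n\ge c_1w^{-3}\,ChAT^5/\epsilon^2 .$$

*(ii) If $A\ge4$, success on all instances with $C_*\le4$ requires*
$$n\ge c_1w^{-3}\,hAT^6/\epsilon^2 .$$

**Remark (comparison with the upper bounds).** Part (i) applies to both Theorem 7 and Theorem 8. It also shows that linear dependence on the original coefficient $C_{\mu,\rho}$ is necessary, with $T^4$ in place of $T^5$. Together, the two parts show that Pooled DPI is optimal up to logarithms for $4\le C\le\sqrt T$, and within a further factor $\sqrt T$ for larger $C$.

### 5.1 MDPs with Hidden Labels

Both constructions use the random decoders and combination locks common in lower bounds for policy learning (see Krishnamurthy et al., 2025). They release information through rare exits, as tabular examples do (see Xi and Xie, 2026, Section 3.2).

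Start from a finite controlled chain on pairs $(v,y)$, where $v$ is *visible* and $y$ is *hidden*. Fix a positive rational prior $\chi$ on $y$ and a *bias* $\phi(v,y)\in[-1/4,1/4]$. The states of the MDP are pairs $(v,z)$ with a label $z\in\{1,\dots,R\}$, together with two absorbing states, *win* and *lose*. The reward is $1$ at win and $0$ elsewhere. For each $v$, a uniformly random decoder assigns hidden parts to the labels in exact proportions $\chi$.

From a state that decodes to $(v,y)$, the process exits with probability $1/T$. On exit it goes to win with probability $\frac12+\phi(v,y)$, and otherwise to lose. If it does not exit, the chain takes one step and emits a uniform label among those that decode to the new pair. The distribution $\mu$ emits labels in the same way. Up to a constant common to all policies, the value of a policy is therefore
$$\sum_{t\ge0}\gamma^{2t+1}\,\mathbb E\phi(v_t,y_t),\tag{5}$$
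where $(v_t,y_t)$ is its trajectory without exits.

In the *ideal experiment*, every emitted label is uniform among those not yet met, whatever its hidden part. A state that the learner calls without having met it receives an independent hidden part drawn from $\chi$.

**Lemma 10** *Fix the chain and integers $n',W$. Consider at most $n'$ calls, followed by $W$ steps of the returned policy from $\mu$ without exits. The joint laws of the observations and hidden parts in the real and ideal experiments have total variation distance tending to zero as $R\to\infty$, uniformly over learners.*

**Lemma 11** *In the ideal experiment, suppose that the hidden parts and biases are determined by the observations and by independent variables $\Theta_0,\dots,\Theta_m$. Suppose that the law of the next visible part depends on these variables only through $\Theta_0$. For $j\ge1$, let $\Theta_j$ include a word $\theta_j$ that is uniform among $S$ words.*

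*Assume that, for each call and each fixed history of observations, there are biases $\phi_j\in[-1/4,1/4]$ not depending on $\Theta_j$, and numbers $g_j\ge0$ not depending on any $\Theta$, such that*
$$\mathbb E_{\Theta_j}(\phi-\phi_j)^2\le\kappa^2g_j,\qquad\sum_{j=1}^m g_j\le U .$$
*Here $\phi$ is the bias of the called state, and the expectation is under the prior of $\Theta_j$. Suppose a learner makes at most $mT/(2^{11}\kappa^2U)$ calls in expectation and outputs, for each $j$, a list of at most $S/4$ words. Then the expected fraction of lists that contain their word $\theta_j$ is at most $1/2$.*

Both constructions use $B=\lfloor T/(2w)\rfloor\ge4$, $\kappa=2^{15}w\epsilon/T^2$, and a length $W\le T$. Put $\Gamma=\sum_{t\ge W}\gamma^{2t+1}$. Since $\gamma^T\ge1/4$,
$$\gamma^{2W}\ge\frac1{16},\qquad\Gamma\ge\frac T{64},\qquad2B\kappa\le\frac14,\qquad\frac{\kappa\Gamma B}{64}\ge2\epsilon.\tag{6}$$

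We will show that, in the ideal experiment, a learner within the budget of Lemma 11 has expected loss at least $2\epsilon$. This lower bound is read from the first $W$ steps of the returned policy, so it transfers to the real experiment. Indeed, stop a successful learner after $n'=\lceil4nT/\epsilon\rceil$ calls, which adds at most $\epsilon/4$ to its loss. Lemma 10 then gives a contradiction for large $R$, unless $n$ is at least half that budget.

### 5.2 The Cost of Concentrability

**Proof [Theorem 9(i)]** Let $W=wB$, $m=\lfloor h/w\rfloor$ and $p_0=1/\lfloor C/8\rfloor$. Draw independent uniform words $\theta_1,\dots,\theta_m\in\mathcal A^w$.

The visible part is a clock $t\in\{0,\dots,W\}$ and a context $i\le m$. The hidden part is a counter $c\in\{0,\dots,2B\}$ and a flag $f\in\{0,1\}$. Under $\chi$ they are independent, $c$ is uniform, and $f=1$ with probability $p_0$.

For $t<W$, any action other than $\theta_{i,\,t\bmod w}$ sets $f$ to $0$, and the clock advances by one. When the clock reaches a multiple of $w$, a *block* ends: the counter becomes $\min\{c+f,2B\}$, the flag is reset to $1$, and the context is redrawn uniformly. At $t=W$ the pair stays fixed. The bias is $\kappa c\,\mathbb I\{t=W\}$.

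The space $\Pi$ consists of all functions of $(i,t\bmod w)$, with a fixed action at win and lose. Its dimension is $mw\le h$. The distribution $\rho$ gives mass $1/4$ to each of win, lose, $\{t<W\}$ and $\{t=W\}$, and is uniform on the last two sets. Under $\mu$, the variables $t<W$, $i$ and $c\le B$ are independent and uniform, and $f=0$.

**(a) Closure.** The policy that follows the words increments the counter whenever this is possible, so it is optimal. We take it as $\pi^*$. The actions of a sequence $\sigma\in\Pi^{\mathbb N}$ depend only on elapsed time, clocks and contexts. Making the first action correct therefore cannot decrease the final counter. Hence $\pi^*$ is greedy for every $\sigma$, and $d_{\rm seq}=0$.

**(b) Concentrability.** Start from $\mu$ and use any policy. At any time, a given $(t,i)$ with $t<W$ has probability at most $1/(Wm)$. Each $(t,i,c,f)$ has $\rho$-mass at least $p_0/(4Wm(2B+1))$. The same statements without the factor $W$ hold for $t=W$. Labels are uniform given the pair, so the density ratio is at most $4(2B+1)/p_0\le CT$.

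Under policies from $\Pi$, the increments of the counter are independent of its initial value. This divides the bound by $B+1$, giving at most $8/p_0\le C$. At win and lose the ratio is at most $4$. All three coefficient bounds follow.

**(c) Information.** In the ideal experiment, each called state descends along an observed path from a unique *root*. The root is either a draw from $\mu$ or a state called without having been met. Let $\Theta_0$ contain the counters of the roots. Let $\Theta_i$ consist of $\theta_i$ and the flags, drawn in advance, of the roots with context $i$.

Let $\phi_i$ be the bias obtained if blocks with context $i$ never increment the counter. Then $|\phi-\phi_i|/\kappa$ is at most the number of successful blocks with context $i$ on the path. The block containing the root succeeds with prior probability at most $p_0/A$. Each later block succeeds with prior probability $A^{-w}$. If $n_i$ later blocks have context $i$, we may take
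$$g_i=\frac{2p_0}A\,\mathbb I\{\text{the root has context }i\}+2n_i^2A^{-w}.$$
Since $\sum_in_i\le B$ and $B^2A^{-w}\le p_0/A$, Lemma 11 applies with $U=4p_0/A$.

**(d) Loss.** For each $i$, the learner can form a one-word list as follows. It picks uniformly a pair consisting of an initial clock value and a later block. It simulates its returned policy with the context of that block set to $i$, and records the word played there. This uses no calls, because visible parts and labels do not depend on hidden parts.

Within the budget of Lemma 11, the returned policy therefore fails at least half of the later blocks in expectation. Under $\mu$ there are $(B-1)/2$ such blocks on average, and by (5) each failure costs at least $\kappa\Gamma$. The loss is at least $\kappa\Gamma(B-1)/4\ge2\epsilon$. The budget $mT/(2^{11}\kappa^2U)$ is of order $w^{-3}ChAT^5/\epsilon^2$. ∎

### 5.3 The Cost of the Horizon

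In the second construction, $\rho$ covers an optimal policy that cannot be learned, because it reads a hidden bit. The same value can be reached by spelling a secret string of length about $T$ in each context. Each letter is a simple decision, but most of the string has to be found.

**Proof [Theorem 9(ii)]** Call two actions *guesses*, one for each value of a bit. Call the other $A'=A-2\ge2$ actions *letters*. Let $W=2wB$, and fix distinct *names* $\mathsf n_1,\dots,\mathsf n_B$, each a word of $w$ letters. For $i\le h$ and $j\le B$, draw independent uniform words $\theta_{ij}$ of $w$ letters.

Fix a context $i$. Let $(\tau_s)_{s\in\mathbb Z}$ be the $W$-periodic string that repeats $\theta_{i1}\mathsf n_1\cdots\theta_{iB}\mathsf n_B$, and call $\theta_{ij}\mathsf n_j$ block $j$. Given an action string $u=u_0u_1\cdots$ and a shift $s$, align $u_r$ with $\tau_{s+r}$. Block $j$ ends at exactly one position $r_j(s)\in\{0,\dots,W-1\}$. It is *spoiled* if $u_r\ne\tau_{s+r}$ for some $r\ge0$ with $r_j(s)-2w<r\le r_j(s)$. Define
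$$G_i(u)=\min_s\sum_{j=1}^B\gamma^{2r_j(s)}\,\mathbb I\{\text{block }j\text{ is spoiled at shift }s\}.$$
This number lies in $[0,B]$ and depends only on the first $W$ actions of $u$. It satisfies
$$\min_{\text{letters }a}G_i(au)\le\gamma^2G_i(u).\tag{7}$$
To see this, take a minimizing shift $s$, put $a=\tau_{s-1}$, and use the shift $s-1$. A block that ended before position $W-1$ keeps its status, and its weight is multiplied by $\gamma^2$. A block that ended at position $W-1$ now ends at position $0$ and is not spoiled.

The visible part of the chain is a fixed context $i$, together with either a *trap* or an action word of length at most $W$. The hidden part is a fair bit, redrawn at each step. At the empty word, a letter is appended, a correct guess leaves the word empty, and a wrong guess leads to the trap. At a nonempty word shorter than $W$, any action is appended. Words of length $W$ and traps stay fixed. The bias is $-\kappa G_i(u)$ at a word $u$ of length $W$, $-\kappa B$ at a trap, and $0$ elsewhere.

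The space $\Pi$ consists of the policies that play one letter per context, so its dimension is $h$. The distribution $\mu$ is uniform on the states with the empty word, and $\rho=\frac12\mu+\frac14\delta_{\rm win}+\frac14\delta_{\rm lose}$.

**(a) Closure.** In context $i$, a sequence $\sigma\in\Pi^{\mathbb N}$ spells a string $u$. By (5), and up to a common constant, its action-values at the empty word are:

- $-\kappa\Gamma G_i(au)$ for a letter $a$;
- $-\kappa\Gamma\gamma^2G_i(u)$ for the correct guess;
- at most $-\kappa\Gamma B$ for the wrong guess.

By (7), some letter depending only on $i$ and $\sigma$ is greedy. All actions tie at win and lose. Hence $d_{\rm seq}=0$.

**(b) Concentrability.** Since $\phi\le0$, it is optimal to guess correctly whenever the word is empty. With this choice of $\pi^*$, the occupancy $\nu^*$ is a mixture of $\mu$, win and lose. Thus $C_*\le4$.

**(c) Information.** Let $\Theta_0$ contain the hidden bits, and let the other $m=hB$ variables be the words $\theta_{ij}$. Define $\phi_{ij}$ by replacing $\theta_{ij}$ with $w$ symbols that are not actions. Then $|\phi-\phi_{ij}|\le\kappa$.

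The difference vanishes unless the call is at a word $u$ of length $W$ in context $i$. Even there, it vanishes unless the name $\mathsf n_j$ starts in $u$ at some position $r\ge1$ and the preceding $\min\{r,w\}$ actions form a suffix of $\theta_{ij}$. We may therefore take $g_{ij}=\sum_r(A')^{-\min\{r,w\}}$, summed over the positions $r\ge1$ at which $\mathsf n_j$ starts. At most one name starts at each position, so
$$\sum_{i,j}g_{ij}\le\frac2{A'}+W(A')^{-w}\le\frac6A=:U .$$

**(d) Loss.** Simulate the returned policy from the empty word in context $i$. If its first action is a letter, it spells a word $u$ of length $W$, and we list the subwords of $u$ of length $w$. If its first action is a guess, the list is empty. Use this list for all $j$. It needs no calls and has size at most $W\le(A')^w/4$.

Let $Y$ be the number of words $\theta_{ij}$ missing from the list. At any shift, at most one block is cut by position $0$, so spelling $u$ costs
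$$\kappa\Gamma G_i(u)\ge\kappa\Gamma(Y-1)/16 .$$
A guess is wrong with probability $1/2$. It thus costs at least $\kappa\Gamma B/2$ in expectation, which satisfies the same bound.

Within the budget of Lemma 11, the mean of $Y$ over a uniform context is at least $B/2$. By (6), the loss is at least $\kappa\Gamma B/64\ge2\epsilon$. The budget is of order $w^{-3}hAT^6/\epsilon^2$. ∎

## 6. Conclusions

The quadratic dependence on concentrability in the bound for DPI can be removed by changing only the allocation of rollouts and the costs given to the classifier. The linear dependence that remains is necessary. With closure under sequences, reusing states across iterations also saves a factor $\sqrt T$ in the concentrability term. This determines the minimax rate $\tilde\Theta(hAT^6/\epsilon^2)$ for $A\ge4$ and $4\le C\le\sqrt T$, in the parameter range of Theorem 9.

Three questions remain open.

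- *The horizon under stationary closure.* Theorem 7 keeps the exponent $8$ of DPI, while our lower bound in terms of $C_\Pi$ has exponent $5$.
- *Large coefficients.* We do not know whether the term $CT^{11/2}$ in Theorem 8 can be lowered to $CT^5$. The extra factor comes from the pool size that Lemma 4 requires.
- *Computation.* Pooled DPI samples from a distribution on a cover of $\Pi$, and its guarantee is in expectation. We have not shown that it can be implemented with a classification oracle.

## Appendix A. Proofs

**Proof [Lemma 2]** Truncation changes an action-value by at most $\gamma^HT\le\xi\Delta_j/8$. By Hoeffding's inequality and a union bound, all $A$ sample means are within $\xi\Delta_j/8$ of their expectations with probability at least $1-\beta$. On this event each estimated loss is within $\xi\Delta_j/2$ of $\ell_\sigma(x,a)$, which gives both inclusions. ∎

**Proof [Lemma 4]** We use the composition theorem of Dwork et al. (2010). Suppose that two $K$-step processes have conditional laws within a factor $e^{\pm\alpha}$ of each other after every common history. Then the probability of any event under one is at most $e^{\alpha'}$ times its probability under the other, plus $\beta$, where
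$$\alpha'=\alpha\sqrt{2K\log(1/\beta)}+K\alpha(e^\alpha-1).$$
Integrating over level sets extends this to expectations of functions with values in $[0,1]$.

Let $Z'$ be the sequence of policies produced when $x_i$ is replaced by $x$. Condition on $x$, the pool, all audit coins, and the random seeds of all probes. The weight and flagged set of each index in iteration $k$ are then functions of its own state and of $\pi_1,\dots,\pi_{k-1}$.

Given a common history, the law $P^0$ of $\pi_k$ conditional on $i$ not being selected is thus the same in both runs. Selecting $i$ changes this law by a factor in $[1/2,2]$, and it happens with probability at most $\lambda$. In either run, the law of $\pi_k$ therefore lies between $(1-\lambda/2)P^0$ and $(1+\lambda)P^0$.

We may take $\alpha=2\lambda$, which gives $\alpha'\le\sqrt2/4+1/(8L)<\log2$. Apply the composition theorem to $\psi(x,\cdot)$ in both directions and remove the conditioning. The lemma follows because $(x,Z')$ has the same law as $(x_i,Z)$. ∎

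**Proof [Lemma 10]** At most $n''=2n'+W+1$ labeled states are met. Condition on the history and on the hidden parts of these states. Because the proportions are exact, all consistent decoders are equally likely.

A newly called state therefore has a hidden part whose law is within $O(n''/R)$ of $\chi$. An emission repeats a label with probability at most $n''/(R\min_y\chi(y))$. Otherwise, by symmetry, it is uniform among the labels not yet met. Coupling the experiments step by step fails with probability tending to zero, at a rate that does not depend on the learner. ∎

**Proof [Lemma 11]** Let $\bar n=mT/(2^{11}\kappa^2U)$. For each $j$, modify the learner so that it stops, with an empty list, just before the accumulated $g_j$ would exceed $8\bar nU/m$. By Markov's inequality, the probability of stopping, averaged over $j$, is at most $1/8$.

Let $\mathbb P$ be the joint law of $\Theta$ and the observations of the modified learner. Let $\mathbb P_j$ be the same law when exits use $\phi_j$ in place of $\phi$. Under $\mathbb P_j$, the variable $\Theta_j$ is independent of the observations and the other variables taken together. The list then contains $\theta_j$ with probability at most $1/4$.

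The two experiments differ only at exits, which have probability $1/T$ per call. The Kullback–Leibler divergence between Bernoulli laws with means $a,b\in[1/4,3/4]$ is at most $\frac{16}3(a-b)^2$. By the chain rule and the independence just noted,
$$\mathrm{KL}(\mathbb P_j\,\|\,\mathbb P)\le\frac{16}{3T}\,\mathbb E_j\sum_{\rm calls}(\phi-\phi_j)^2\le\frac{16\kappa^2}{3T}\cdot\frac{8\bar nU}m=\frac1{48}.$$
Pinsker's inequality bounds the total variation distance by $1/8$. The average success probability of the original learner is therefore at most $1/4+1/8+1/8$. ∎

## References

N. Agarwal, B. Bullins, and K. Singh. Variance-reduced conservative policy iteration. *ALT*, 2023. arXiv:2212.06283.

J. Bagnell, S. Kakade, A. Ng, and J. Schneider. Policy search by dynamic programming. *NIPS*, 2003.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

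K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 1995.

C. Dimitrakakis and M. Lagoudakis. Rollout sampling approximate policy iteration. *Machine Learning*, 72, 2008.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

C. Dwork, G. Rothblum, and S. Vadhan. Boosting and differential privacy. *FOCS*, 2010.

E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 34, 2009.

A. M. Farahmand, D. Precup, A. Barreto, and M. Ghavamzadeh. Classification-based approximate policy iteration: experiments and extended discussions. arXiv:1407.0449, 2014.

A. Fern, S. Yoon, and R. Givan. Approximate policy iteration with a policy language bias. *NIPS 16*, 2004.

M. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification*, 7, 2019.

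N. Haghtalab, M. Jordan, and E. Zhao. On-demand sampling: learning optimally from multiple distributions. *NeurIPS*, 2022.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 40, 2011.

A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. *COLT*, 2025. arXiv:2504.05405.

M. Lagoudakis and R. Parr. Reinforcement learning as classification: leveraging modern classifiers. *ICML*, 2003.

A. Lazaric, M. Ghavamzadeh, and R. Munos. Analysis of classification-based policy iteration algorithms. *Journal of Machine Learning Research*, 17, 2016.

G. Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

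B. Scherrer. Approximate policy iteration schemes: a comparison. *ICML*, 2014. arXiv:1405.2878.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

S. Xi and T. Xie. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.
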